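# Split-and-Merge Clustering without a Version Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Blum proved that a clustering whose $k$ clusters come from a finite concept class $C$ can be recovered from $O(k^3\log|C|)$ split and merge requests. Awasthi and Zadeh shortened the proof and lowered the bound to $O(k\log|C|)$. Both proofs take votes over the set of all candidate clusterings. In this paper we give a short, self-contained proof of the $O(k\log|C|)$ bound in which that set never appears. We keep one weight per concept, update it by Littlestone's Winnow rule, and count the requests directly. The algorithm does not need to know $k$, and it runs in time polynomial in $|C|$ and the number of points.

## 1 Introduction

A data set can usually be grouped in several sensible ways, and only its owner knows which one is wanted. The same photographs, for example, might be sorted by place, by year, or by who appears in them. Balcan and Blum [3] modeled this situation as a dialogue. The algorithm displays a clustering, and the user either accepts it or makes one of two requests:

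**Split:** The user names a displayed cluster that meets two or more of the desired clusters, without saying how to divide it.

**Merge:** The user names two displayed clusters whose union lies inside one desired cluster.

Their main theorem [3, Theorem 6] says that this feedback is enough for every finite class. If each of the $k$ desired clusters is described by a concept in $C$, then $O(k^3\log|C|)$ requests suffice, however many points there are. The same holds in their *extended* model, where the last cluster consists of whatever the others leave over.

Their warm-up example, intervals on a line, suggests what a direct proof should look like. There the algorithm bisects a cluster when asked to split it and joins two clusters when asked to merge them. Each split gains a factor of 2 at one of the $k-1$ true boundaries, so there are few splits. The number of clusters starts at 1, rises by 1 at a split and falls by 1 at a merge, so there are few merges.

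We show that the same two counts work for an arbitrary class. The $k-1$ boundaries are replaced by $k-1$ target concepts, and the number of clusters is replaced by a total weight. For a set of $m$ points, the results are as follows.

1. A three-step algorithm clusters any finite class $C$ with at most $2(k-1)\lceil\lg|C|\rceil+1$ requests, in both the standard and the extended model. This implies the bound of [3].
2. The algorithm is deterministic, proposes only partitions of the data, and is not told $k$. Its running time is polynomial in $m$ and $|C|$, with an exponent independent of $k$.

### 1.1 Related work and motivation

The earlier proofs known to us all maintain a *version space*: the set of clusterings that can be built from $C$ and agree with the feedback so far. Balcan and Blum [3] use a system of buckets to ensure that each request removes a $1/k^2$ fraction of it. Awasthi and Zadeh [2] remove half of it per request and obtain the bound $k\lg|C|$. Emamjomeh-Zadeh and Kempe [4] rederive this bound in a framework that also tolerates noise. These two halving proofs are the simplest previous ones that we know, and Section 4 compares them with ours. Other work has studied particular classes and cryptographic hardness [5], and algorithms restricted to local edits [1].

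We borrow two ideas. The first is to propose a partition whose clusters all pass some test, while no union of two of them passes it. This is due to [2], and the bottom-up construction of such a partition appears in [4]. The second is Littlestone's Winnow [6]: our update rule and our two counts are those of his algorithm for monotone disjunctions.

What we add is the observation that "this set must be split" is a monotone disjunction of $k-1$ out of $|C|$ simple conditions, one for each concept. This makes the version space unnecessary. We have not seen it used in this model before. The proof below relies on no outside result.

## 2 Notation and Definitions

Let $S$ be a set of $m$ points and $C$ a class of $n=|C|\ge 1$ concepts. We write $\lg$ for $\log_2$. The *target* is a partition of $S$ into $k$ nonempty clusters. Our only assumption is that the first $k-1$ of them are $c_1\cap S,\dots,c_{k-1}\cap S$ for some $c_1,\dots,c_{k-1}\in C$. This is the extended model of [3]. The standard model is the special case in which the last cluster also comes from $C$.

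A set $h\subseteq S$ is *pure* if it lies inside one target cluster. In each round the algorithm proposes a partition of $S$. If this is the target, the algorithm has succeeded. Otherwise the user returns either $\mathrm{split}(h)$ for a proposed cluster $h$ that is not pure, or $\mathrm{merge}(h,h')$ for two distinct proposed clusters whose union is pure. Some such request always exists, and the user may choose among them adversarially.

A concept $c$ *cuts* a set $h\subseteq S$ if $h$ has a point inside $c$ and a point outside $c$. We use one fact about the target:

$$h \text{ is pure} \iff \text{none of } c_1,\dots,c_{k-1} \text{ cuts } h. \tag{1}$$

Indeed, a set cut by $c_i$ meets both the $i$th target cluster and another one. Conversely, if $h$ meets two target clusters, then one of them has an index $i<k$, and $c_i$ cuts $h$.

## 3 A General Upper Bound

Give every concept in $C$ the initial weight $1/n$. Call a set *light* if the concepts that cut it currently have total weight less than 1. Single points are always light, since nothing cuts them.

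**Algorithm Cluster-By-Weight** (repeat until the user accepts):

- Starting from singletons, join two clusters whose union is light, as long as such a pair exists. Propose the resulting partition.
- On $\mathrm{split}(h)$, double the weight of every concept that cuts $h$.
- On $\mathrm{merge}(h,h')$, set to zero the weight of every concept that cuts $h\cup h'$.

**Theorem 1.** *For every finite class $C$, in both the standard and the extended model, Algorithm* **Cluster-By-Weight** *finds the target after at most $2(k-1)\lceil\lg|C|\rceil+1$ requests.*

**Proof:** By construction, every proposed cluster is light, and no union of two proposed clusters is light.

We first count splits. By (1), a merge never zeroes the weight of any of $c_1,\dots,c_{k-1}$, and a split doubles the weight of at least one of them. A weight starts at $1/n$ and is doubled only while it is below 1, because the cluster being split is light. So each $c_i$ is doubled at most $\lceil\lg n\rceil$ times, and there are at most $(k-1)\lceil\lg n\rceil$ splits.

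We now count merges. The total weight starts at 1. A split adds less than 1 to it, since $h$ is light. A merge removes at least 1, since $h\cup h'$ is not light. The total is never negative, so the number of merges exceeds the number of splits by at most one. □

For the running time, suppose we are given the table recording which points lie in which concepts. A round performs fewer than $m$ joins. Each join is found by testing at most $m^2$ pairs, and each test takes $O(mn)$ operations. After scaling by $n$, all weights are integers below $2n$. Since $k\le m$, Theorem 1 shows that the whole run takes time polynomial in $m$ and $n$.

As in [3], a proposal may contain many more than $k$ clusters. This cannot be avoided for general classes [3, Theorem 8].

## 4 Relation to the Halving Proofs

The halving argument [2, 4] first forms the set $V$ of all $k$-clusterings of $S$ that can be built from $C$, and bounds its size by $|C|^k$. It then tests a set of points by holding a vote in $V$ on whether that set is pure. Next it assembles a partition from sets that win the vote; in [2] this is done by repeatedly extracting a largest such set. Finally, it checks that either kind of request contradicts at least half of $V$.

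Our proof keeps the assembly step, in its bottom-up form, and drops $V$. Nothing has to be said about which tuples of concepts fit together into a partition, how many such tuples there are, or which of them agree with a request. The only clusterings mentioned are the target and the current proposal, and the only test asks whether one concept cuts one set. The object removed can be very large. For intervals, $V$ has $\binom{m-1}{k-1}$ members, whereas we keep $O(m^2)$ weights for every $k$. Moreover, $V$ depends on $k$ and on the choice between the standard and extended models, while **Cluster-By-Weight** depends on neither.

The halving argument is also brief once $V$ is in place. Our gain over it therefore lies in the objects that the proof needs, and we do not claim a significant saving in length. Halving also keeps one quantitative advantage: its leading constant is 1, where ours is 2.

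## 5 Conclusions

We have proved the general upper bound for clustering with split and merge requests, in its stronger $O(k\log|C|)$ form, by the same two counts that handle intervals. Two questions remain. First, can the leading constant of the halving bound be reached in time polynomial in $m$ and $|C|$? Second, for which exponentially large classes can the weights be maintained implicitly? Under cryptographic assumptions, the hardness results of Lelkes and Reyzin [5] rule out doing so efficiently for all classes. Doing so for conjunctions would answer a question posed in [3].
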